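# Approximate proximal algorithms for monotone variational inequalities: how far paramonotonicity can be weakened

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Lai and Yao proved weak convergence of an approximate proximal algorithm on outer approximations of the feasible set, assuming that the operator is paramonotone. Keeping their other hypotheses, we determine exactly which continuous monotone operators $T:H\to H$ on a real Hilbert space admit this conclusion. It holds for all of them in dimension at most two, and it fails for every nonzero bounded skew linear operator in higher dimensions. If one free variable and constant shifts of the operator are allowed, paramonotonicity is necessary as well as sufficient. The divergent sequences use exact steps, any prescribed bounded sequence of positive parameters, and nested approximations of a bounded set with nonempty interior. The same criterion holds for strongly convex Bregman functions on $H$ whose gradients are weakly sequentially continuous and Lipschitz on bounded sets.

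*Keywords:* Variational inequalities; Paramonotone operators; Approximate proximal algorithms; Outer approximation; Condition $(S)_+$; Weak convergence

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is a continuous monotone operator. For a nonempty closed convex set $\Omega\subset H$, the variational inequality $\mathrm{VI}(T,\Omega)$ asks for a point $x^*$ with

$$x^*\in\Omega,\qquad \langle Tx^*,x-x^*\rangle\ge0\quad\forall x\in\Omega. \tag{1.1}$$

We write $S^*$ for its solution set. The operator $T$ is *paramonotone* if $\langle Tx-Ty,x-y\rangle=0$ implies $Tx=Ty$; see [1–3].

For a solvable problem, the proximal point algorithm converges weakly under monotonicity alone [4]. In 2005, Burachik, Lopes and Svaiter [5] studied methods that replace $\Omega$ by larger sets $\Omega_n$. Proximal versions were considered by Ceng and Yao [6] and by Ceng, Lai and Yao [7]. In [7], weak convergence is obtained for possibly multivalued operators that are paramonotone and pseudomonotone in the sense of Brezis. It is assumed there that one solution of (1.1) remains a solution on every $\Omega_n$, and that the weak accumulation points of the iterates are feasible. Brezis pseudomonotonicity is automatic for the operators considered here, so the restriction to be examined is paramonotonicity.

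In this paper we find the weakest condition that can take its place (Theorems 2.1 and 3.1). Convergence can fail if and only if $T$ has one of two geometric obstructions, the second of which occurs only in infinite dimensions. The main work is to build a divergent sequence from an arbitrary obstruction, without any differentiability of $T$. As consequences, we characterize paramonotonicity through convergence of the algorithm (Corollary 2.2) and obtain an explicit test for linear operators (Corollary 2.3). The counterexamples also limit any theorem on multivalued operators, but we do not characterize convergence in that larger class.

The closest earlier condition is that of pseudomonotone$_*$ maps. Crouzeix, Marcotte and Zhu [8] introduced them for cutting plane methods, and Hadjisavvas and Schaible [9] related them to the cutting plane property. Such conditions serve to show that accumulation points are solutions. In our setting this is automatic, and the difficulty is the uniqueness of the accumulation point. Our class strictly contains the continuous monotone pseudomonotone$_*$ operators. Recently, Brito, Lara and Yuan [10, Example 4.16] showed that Fejér monotonicity with respect to a single zero does not make proximal iterates converge, but their operator is not monotone. Our construction uses the familiar fact that projections onto slowly turning rays lose little norm, which also underlies Hundal's example [11]. We know of no earlier necessary condition on the operator for the algorithms of [7].

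**Definition 1.1.**

(i) A convex set $F\subset H$ is *flat* if $\langle Tx,y-x\rangle=0$ for all $x,y\in F$.

(ii) A flat set $F$ is *twisted* if it contains points $p,q$ such that $Tq\ne\kappa Tp$ for every $\kappa>0$.

(iii) $T$ satisfies Browder's condition $(S)_+$ [12] *at $z$* if $z_k\rightharpoonup z$ and $\limsup_k\langle Tz_k,z_k-z\rangle\le0$ imply $z_k\to z$.

In these terms, $T$ is pseudomonotone$_*$ exactly when it has no twisted flat segment.

The following facts are standard. The argument for (b) goes back to Passty; see [13, Theorem 3.3].

**Proposition 1.1.**

(a) A point $y\in\Omega$ lies in $S^*$ if and only if $\langle Tx,x-y\rangle\ge0$ for all $x\in\Omega$. The set $S^*$ is convex and flat.

(b) $T$ is affine on every flat set.

(c) If $z_k\rightharpoonup z$, $\{Tz_k\}$ is bounded and $\limsup_k\langle Tz_k,z_k-z\rangle\le0$, then $Tz_k\rightharpoonup Tz$.

**Proof.** The first assertion of (a) is Minty's lemma, and convexity follows from it. For $x,y\in S^*$, the nonnegative numbers $\langle Tx,y-x\rangle$ and $\langle Ty,x-y\rangle$ have a nonpositive sum, so both vanish.

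For $x,z,p\in H$ and $\beta\in[0,1]$, expansion and monotonicity give

$$\langle(1-\beta)Tx+\beta Tz-Tp,\ (1-\beta)x+\beta z-p\rangle\ge-\beta(1-\beta)\langle Tx-Tz,x-z\rangle. \tag{1.2}$$

The right side vanishes when $x,z$ lie in a flat set. Since $T$ is maximal monotone, (b) follows.

In (c), every weak accumulation point $u$ of $\{Tz_k\}$ satisfies $\langle u-Tp,z-p\rangle\ge0$ for all $p$. Hence $u=Tz$. $\square$

By a *kernel* we mean a Fréchet differentiable function $h:H\to\mathbb R$ such that $h-\frac12\|\cdot\|^2$ is convex. Its Bregman distance $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies $D_h(x,y)\ge\frac12\|x-y\|^2$ and

$$D_h(z,x)=D_h(z,y)+D_h(y,x)+\langle\nabla h(x)-\nabla h(y),y-z\rangle. \tag{1.3}$$

## 2. The convergence criterion for the approximate proximal algorithm

Let $\Omega_n$ be closed convex sets, and let $\lambda_n>0$, $\varepsilon_n\ge0$ and $e_n\in H$. We use the hypotheses of [7], with the summability of the errors included in (A2).

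**(A1)** $\Omega\subset\Omega_n$ for all $n$, and some $x^*\in S^*$ satisfies $\langle Tx^*,x-x^*\rangle\ge0$ for all $x\in\bigcup_n\Omega_n$.

**(A2)** $\sup_n\lambda_n<\infty$, $\sum_n\varepsilon_n/\lambda_n<\infty$ and $\sum_n\|e_n\|<\infty$.

**Algorithm 2.1** ([7]). Start from $x_0\in\Omega$. For $n\ge1$, choose $x_n\in\Omega_n$ such that

$$\langle\lambda_n(x_{n-1}-x_n+e_n)-Tx_n,\ x_n-x\rangle\ge-\varepsilon_n\quad\forall x\in\Omega_n. \tag{AP$_n$}$$

Such a sequence is an *almost-orbit*. It is *asymptotically feasible* (AF) if its weak accumulation points lie in $\Omega$. When $\varepsilon_n=0$ and $e_n=0$, strong monotonicity of the subproblem determines $x_n$ uniquely, and we speak of the *exact orbit*.

**Definition 2.1.** $T$ has the *convergence property* if, for all $\Omega$ and all data satisfying (A1) and (A2), every AF almost-orbit converges weakly to a point of $S^*$. An *obstruction* for $T$ is either

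(O1) a twisted flat triangle with affinely independent vertices, or

(O2) a twisted flat segment containing a point at which $(S)_+$ fails.

We first show the mechanism of divergence in an explicit case.

**Example 2.1.** On $\mathbb R^3$ let $T(\xi_1,\xi_2,\xi_3)=(\xi_3,0,-\xi_1)$ and $\lambda_n=1$. Put

$$x_0=b_0=(1,0,0),\qquad b_n=\Big(1,\frac{\sin\log n}{20},\frac1{20n}\Big)\quad(n\ge1).$$

Let $x_n=r_nb_n$ be the orthogonal projection of $x_{n-1}$ onto $\mathbb Rb_n$, and define

$$g_n=Tx_n+x_n-x_{n-1},\qquad \Omega_n=\{x:\langle g_i,x\rangle\ge0,\ 1\le i\le n\},\qquad\Omega=\bigcap_n\Omega_n.$$

For $m\ge n\ge1$ we have $\min\{2,\log(m/n)\}\le3(1-n/m)$, so $\|b_m-b_n\|\le\frac15(1-n/m)$. Also $\|b_1-b_0\|\le\frac15$. Inductively, $\|x_n-x_{n-1}\|\le r_{n-1}/(5n)$, and comparing first coordinates gives $r_n\ge\frac45r_{n-1}>0$. Since $x_n-x_{n-1}\perp b_n$, we obtain $\langle g_n,x_n\rangle=0$ and

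$$\langle g_n,b_m\rangle\ge\Big(1-\frac nm\Big)\Big(\frac{r_n}{20n}-\frac{r_{n-1}}{25n}\Big)\ge0\qquad(m\ge n).$$

Thus $x_m\in\Omega_n$ for $m\ge n$. Moreover $x_0\in\Omega$, because $x_0$ is an accumulation point of $\{b_m\}$. So $\{x_n\}$ is an AF exact orbit, and (A1) holds with $x^*=0$.

Finally, $\|x_{n-1}\|^2\ge\|x_n\|^2\ge(1-\frac1{25n^2})\|x_{n-1}\|^2$, so $\|x_n\|$ has a positive limit. The accumulation points of $\{x_n\}$ therefore fill a nondegenerate circular arc.

The next lemma shows that every obstruction produces approximately the same geometry.

**Lemma 2.1.** Suppose that $T$ has an obstruction. After a translation of $H$, there are $B\ge1$ and vectors $a,d,w_1,w_2,\dots$, orthogonal to $T(0)$ and of norm at most $B$, with $\|a\|\ge1/B$ and the following properties. Write $c_k(\theta,\delta)=a+\theta w_k+\delta d$.

(a) The sequence $\{w_k\}$ is constant or weakly null, and $\liminf_k\operatorname{dist}(w_k,\mathbb Ra)>0$.

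(b) For all $\rho,\omega\in(0,1)$ there is $\Delta(\rho,\omega)>0$ with this property. Given $\delta'>0$, for all sufficiently large $k$ and all $r\in[\rho,1]$, $\theta\in[0,1]$, $\delta\in[\delta',\Delta(\rho,\omega)]$, the vectors $b=c_k(\theta,\delta)$ and $u=T(rb)$ satisfy

$$\begin{gathered}1/B\le\|b\|\le B,\qquad\|u\|\le B,\qquad \langle u,d\rangle\le-\rho,\\ |\langle u,w_k\rangle|\le B\delta,\qquad0\le\langle u,b\rangle\le\omega\delta.\end{gathered} \tag{2.1}$$

**Proof.** *Step 1: choice of $a$ and $d$.* Let $F$ be an obstruction. Take $x^*\in F$ to be a zero of $T$ if $F$ contains one, and arbitrary otherwise. Then $T(F)\not\subset\mathbb R\,Tx^*$. Indeed, in the first case the inclusion would make $T$ vanish on $F$. In the second it would place the convex set $T(F)$ in an open half-line issuing from the origin. Both are impossible for a twisted set.

By continuity, some $y$ in the relative interior of $F$ has $Ty\notin\mathbb R\,Tx^*$. Translate $x^*$ to $0$, put $a=y/2$, and choose $d\perp T(0)$ with $\langle Ty,d\rangle=-6$. Flatness and Proposition 1.1(b) give

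$$T(F)\perp\operatorname{span}F,\qquad\langle T(ra),d\rangle=-3r\quad(0\le r\le2).$$

*Step 2: choice of $w_k$.* We find vectors $w_k\perp T(0)$ satisfying (a) and $\|w_k\|\le\|a\|/4$, and a number $\bar\delta>0$ with $\bar\delta\|d\|\le\|a\|/4$. They will be such that $\|T(rc_k(\theta,\delta))\|$ has a bound $B_0$ for all $k$, $r\in[0,2]$, $|\theta|\le2$ and $\delta\in[0,\bar\delta]$. We also find a continuous function $\ell:[0,2]\to(-\infty,-2]$ such that

$$\langle T(rc_k(\theta,0)),a\rangle\to0,\qquad\langle T(rc_k(\theta,0)),w_k\rangle\to0\qquad(k\to\infty), \tag{2.2}$$

$$\langle T(rc_k(\theta,\delta)),d\rangle\to r\ell(\theta)\qquad(k\to\infty,\ 0\le\delta\to0), \tag{2.3}$$

uniformly in $r\in[\rho,2]$ and $\theta\in[0,2]$, for each $\rho\in(0,1)$.

In case (O1), take $w_k=w\in\operatorname{span}F\setminus\mathbb Ra$ so small that $\|w\|\le\|a\|/4$ and, for $|\theta|\le2$,

$$y+2\theta w\in F,\qquad \ell(\theta):=\langle T(a+\theta w),d\rangle\le-2.$$

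Then $r(a+\theta w)\in F$ for $r\in[0,2]$. The expressions in (2.2) vanish, even for $|\theta|\le2$. The bound $B_0$ and (2.3) follow from Proposition 1.1(b) and continuity on a compact set.

In case (O2), there are $z\in F$ and $v_k\rightharpoonup0$ with $\inf_k\|v_k\|>0$ and $\limsup_k\langle T(z+v_k),v_k\rangle\le0$. The function $t\mapsto\langle T(z+tv_k),v_k\rangle$ is nondecreasing, so we may shorten the $v_k$ to a common norm $\mu\in(0,\|a\|]$. Take $\mu$ so small that $T$ is bounded on the closed $\mu$-neighbourhood of the compact set $F$. With $z_k=z+v_k$, monotonicity and Proposition 1.1(c) give

$$\langle Tz_k,v_k\rangle\to0,\qquad Tz_k\rightharpoonup Tz. \tag{2.4}$$

Write $y=\alpha z+(1-\alpha)f_0$ with $\alpha\in(0,1)$ and $f_0\in F$. Let $w_k$ be the orthogonal projection of $\alpha v_k/8$ onto $\{T(0)\}^\perp$, so that $w_k-\alpha v_k/8\to0$. Put $\bar\delta=\mu/(4\|d\|)$ and $\ell\equiv-3$. Then (a) holds, and $B_0$ exists because the relevant points lie within $\mu$ of $F$. For $\theta\ge0$, monotonicity gives

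$$\langle T(rc_k(\theta,\delta)),w_k\rangle\ge\langle T(r(a+\delta d)),w_k\rangle. \tag{2.5}$$

The right side tends to $0$ uniformly in $r\in[0,2]$ and $\delta\in[0,\bar\delta]$, since the vectors $T(r(a+\delta d))$ form a compact set.

By compactness of the parameter range, it suffices to check (2.2) and (2.3) along a sequence of indices $k\to\infty$ for which the parameters converge to some $(r,\theta,0)$. The corresponding points are

$$p_k=ra+tv_k+o(1),\qquad t=r\theta\alpha/8,$$

with $o(1)$ taken in norm. We have $ra=\beta z+(1-\beta)f$, where $\beta=r\alpha/2>0$ and $f\in F$, and $0\le t\le\beta/2$. By (2.4) and flatness, $\langle Tf-Tz_k,f-z_k\rangle\to0$. Applying (1.2) to $f,z_k,p_k$ yields

$$(\beta-t)\langle(1-\beta)Tf+\beta Tz_k-Tp_k,\ v_k\rangle\ge-o(1).$$

Hence $\limsup_k\langle Tp_k,v_k\rangle\le0$. Together with (2.5), this shows that $\langle Tp_k,v_k\rangle\to0$. Proposition 1.1(c) now gives $Tp_k\rightharpoonup T(ra)$, and (2.2) and (2.3) follow.

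*Step 3: the estimates.* Put $\gamma=\min\{\rho,\omega/4\}$. Choose $\Delta=\Delta(\rho,\omega)\le\bar\delta$ so that the error in (2.3) is at most $\gamma$ for $\delta\in[0,\Delta]$ and large $k$. For $b,u$ as in (b), we then have

$$\|a\|/2\le\|b\|\le2\|a\|,\qquad\langle u,d\rangle\le-2r+\gamma\le-\rho.$$

Monotonicity also gives $\langle u,b\rangle\ge\langle T(0),b\rangle=0$.

Let $\bar b=c_k(\theta,0)$ and $u'=T(2r\bar b)$. The inequality $\langle u-u',b-2\bar b\rangle\ge0$, with (2.2) and (2.3), gives

$$\langle u,b\rangle\le\delta\langle2u-u',d\rangle+\langle u',\bar b\rangle\le3\gamma\delta+o(1).$$

Comparing $rb$ with $rc_k(\theta+1,0)$ in the same way gives

$$\langle u,w_k\rangle\le2B_0\|d\|\delta+o(1).$$

The corresponding lower bound follows by comparison with $rc_k(\theta-1,0)$ in case (O1), and from (2.5) in case (O2).

All the $o(1)$ terms tend to zero uniformly as $k\to\infty$. Since $\delta\ge\delta'$, they are eventually at most $\gamma\delta$. Thus (2.1) holds for any

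$$B\ge\max\{2B_0\|d\|+1,\ B_0,\ \|d\|,\ 2\|a\|,\ 2/\|a\|\}.\qquad\square$$

We next choose the analogues of the last two coordinates of $b_n$ in Example 2.1.

**Lemma 2.2.** Let $\lambda_n\in(0,1]$, $K\ge1$, $\eta\in(0,1)$, $\eta_j=2^{-j}\eta$ and $0<\Delta_j\le\eta_j/K$ for $j\ge1$. There are a partition of the positive integers into consecutive finite intervals $I_1,I_2,\dots$ and numbers $\delta_n>0$, $\theta_n\in[0,\frac1{2K}]$ $(n\ge0)$ with the following properties. For $n\in I_j$, put $\tau_n=\delta_n/\lambda_n$ and $s_n=\min\{\tau_n,\eta_j\}$. Then

(a) $(1+K\tau_n)\delta_n\le\delta_{n-1}\le\Delta_j$;

(b) $|\theta_n-\theta_{n-1}|\le s_n$, $\ \delta_{n-1}-\delta_n\le2s_n$ and $\eta_j\tau_n\le s_n$;

(c) $\sum_{n\in I_j}s_n\le3$;

(d) $\theta_0=0$, $\theta_n=0$ at the last index of each $I_j$, and $\theta_n=\frac1{2K}$ at some index of each $I_j$.

**Proof.** Start with $\delta_0=\Delta_1$ and $\theta_0=0$. Each block $I_j$ has two phases.

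In the first phase, set

$$\frac1{\delta_n}=\frac1{\delta_{n-1}}+\frac K{\lambda_n}.$$

Move $\theta_n$ up to $\frac1{2K}$ and then back to $0$ in steps of length $s_n$, shortening the last step in each direction. Here $K\tau_n<1$ and $\delta_n=(1-K\tau_n)\delta_{n-1}$. This gives (a), and also (b) because $\delta_{n-1}-\delta_n\le\eta_j\tau_n\le s_n$.

The first phase is finite. Otherwise $\delta_n\to0$, which forces $\sum\tau_n=\infty$ and hence $\sum s_n=\infty$, so that both movements would be completed. The sum of the $s_n$ over this phase is at most $1/K+2\eta_j$.

In the second phase, keep $\theta_n=0$ and set $\delta_n=\lambda_n\delta_{n-1}/2$ until $\delta_n\le\Delta_{j+1}$. Now $s_n=\tau_n=\delta_{n-1}/2\le1/K$, so (a) and (b) hold again. As $\delta_n$ is at least halved at each step, the $s_n$ of this phase sum to at most $\eta_j$. This proves (c), and (d) holds by construction. $\square$

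The following lemma contains the main construction. We prove it for a general kernel so that it also serves in Section 3. For Algorithm 2.1, take $h=\frac12\|\cdot\|^2$.

**Lemma 2.3.** Suppose that $T$ has an obstruction. Let $\{\lambda_n\}$ be positive and bounded, and let $h$ be a kernel whose gradient is weakly sequentially continuous and Lipschitz on bounded sets. Then there are bounded closed convex sets $\Omega_1\supset\Omega_2\supset\cdots$ and a sequence $\{x_n\}_{n\ge0}$ such that:

(a) $\Omega=\bigcap_n\Omega_n$ has nonempty interior, $x_0\in\Omega$, and (A1) holds;

(b) for $n\ge2$, $\Omega_n$ is the intersection of $\Omega_{n-1}$ with one closed half-space that excludes $x_{n-1}$, and all the $\Omega_n$ are polytopes if $\dim H<\infty$;

(c) for $n\ge1$, $x_n\in\Omega_n$ and
$$\langle Tx_n+\lambda_n(\nabla h(x_n)-\nabla h(x_{n-1})),\ x-x_n\rangle\ge0\quad\forall x\in\Omega_n;$$

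(d) all weak accumulation points of $\{x_n\}$ lie in $\Omega$, but $\{x_n\}$ does not converge weakly.

**Proof.** Dividing $T$ and the $\lambda_n$ by a common constant, we may assume that $\lambda_n\le1$. Apply Lemma 2.1, translating $h$ along with $T$.

*Step 1: constants.* Let $L\ge1$ be a Lipschitz constant for $\nabla h$ on $\{\|x\|\le B\}$, and put $E(x)=D_h(0,x)$. On this ball,

$$\tfrac12\|x\|^2\le E(x)\le\tfrac L2\|x\|^2. \tag{2.6}$$

Set

$$r_0=\frac1{2\sqrt L\,B^2},\qquad\rho=\frac1{6LB^4},\qquad C=5LB^5,\qquad C'=2LCB,\qquad K=\frac{4C'}\rho,$$

and let $b_0=a$ and $x_0=r_0a$. Choose $\eta\in(0,1)$ with

$$C'\eta\le\rho,\qquad3LC^2\eta\le E(x_0)/2. \tag{2.7}$$

Apply Lemma 2.2 with $\Delta_j=\min\{\Delta(\rho,\eta_j^2),\eta_j/K\}$. All the numbers $\delta_n,\theta_n$ are now fixed.

*Step 2: the points.* We proceed block by block. Suppose that the points preceding $I_j$ have been defined. Choose $k_j\ge j$ so large that (2.1) holds with $\omega=\eta_j^2$ and $\delta'=\min_{n\in I_j}\delta_n$, and that

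$$|\langle Tx_n,w_{k_j}\rangle|\le B\delta_n\qquad(n\in I_1\cup\dots\cup I_{j-1}). \tag{2.8}$$

If $w_k\rightharpoonup0$, these finitely many conditions hold for large $k_j$. If $\{w_k\}$ is constant, they follow from (2.1) for the earlier blocks, whose radii lie in $[\rho,1]$ by the induction below.

For $n\in I_j$, put $b_n=c_{k_j}(\theta_n,\delta_n)$. Lemma 2.2(b),(d) give

$$\|b_n-b_{n-1}\|\le3Bs_n.$$

For $n=1$ this uses $\delta_1\le s_1$. Let $x_n=r_nb_n$, where $r_n$ is the zero of

$$\psi_n(r)=\langle\lambda_n^{-1}T(rb_n)+\nabla h(rb_n)-\nabla h(x_{n-1}),\ b_n\rangle.$$

The zero exists and is unique, since $\psi_n$ is continuous and $\psi_n(r)-\psi_n(r')\ge(r-r')/B^2$ for $r\ge r'$.

We prove by induction that, for $n\in I_j$,

$$r_n\in[2\rho,\tfrac12],\qquad\|x_n-x_{n-1}\|\le Cs_n,\qquad0\le E(x_{n-1})-E(x_n)\le LC^2\eta_js_n. \tag{2.9}$$

Note that $r_0\in[2\rho,\frac12]$. If $r_{n-1}$ lies in this interval, then (2.1) gives

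$$|\psi_n(r_{n-1})|\le\eta_j^2\tau_n+\tfrac32LB^2s_n\le3LB^2s_n.$$

Thus $|r_n-r_{n-1}|\le3LB^4s_n\le\rho$. It follows that $r_n\in[\rho,1]$ and $\|x_n-x_{n-1}\|\le Cs_n$. In particular, (2.1) applies at $x_n$. By (1.3) and $\psi_n(r_n)=0$,

$$E(x_{n-1})-E(x_n)=D_h(x_n,x_{n-1})+\lambda_n^{-1}\langle Tx_n,x_n\rangle.$$

The right side lies between $0$ and $\frac L2C^2s_n^2+\eta_j^2\tau_n\le LC^2\eta_js_n$. Summing up to $n$, and using Lemma 2.2(c) and (2.7), we get $E(x_0)/2\le E(x_n)\le E(x_0)$. Now (2.6) yields

$$2\rho\le\frac{r_0}{\sqrt{2L}\,B^2}\le r_n\le\sqrt L\,B^2r_0=\frac12,$$

which completes the induction.

*Step 3: the cuts.* Define

$$g_n=Tx_n+\lambda_n(\nabla h(x_n)-\nabla h(x_{n-1})).$$

By (2.9), $\|g_n-Tx_n\|\le LC\delta_n$. Hence (2.1), (2.7) and (2.8) give, for $n\in I_j$ and $i\ge j$,

$$\langle g_n,b_n\rangle=0,\qquad\|g_n\|\le B+1,\qquad\langle g_n,d\rangle\le-\frac\rho2,\qquad|\langle g_n,w_{k_i}\rangle|\le C'\delta_n. \tag{2.10}$$

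We claim that

$$\langle g_n,b_m\rangle\ge0\qquad(m\ge n). \tag{2.11}$$

Let $n\in I_j$ and $m\in I_i$ with $m>n$, and put $\sigma=\tau_{n+1}+\dots+\tau_m$. Then

$$\langle g_n,b_m\rangle=-(\delta_n-\delta_m)\langle g_n,d\rangle+\langle g_n,\theta_mw_{k_i}-\theta_nw_{k_j}\rangle.$$

Lemma 2.2(a) gives $\delta_n\ge(1+K\sigma)\delta_m$, so $\delta_n-\delta_m\ge\frac12\delta_n\min\{1,K\sigma\}$. The first term is therefore at least

$$\frac\rho4\delta_n\min\{1,K\sigma\}=C'\delta_n\min\{1/K,\sigma\}.$$

The absolute value of the second term is at most $C'\delta_n|\theta_m-\theta_n|$ if $i=j$, and at most $C'\delta_n(\theta_m+\theta_n)$ if $i>j$. In the latter case $\theta$ vanishes at an index between $n$ and $m$. In both cases the bound is at most $C'\delta_n\min\{1/K,\sigma\}$, which proves (2.11).

Similarly, for $n\ge2$,

$$\langle g_n,b_{n-1}\rangle\le-\frac\rho2K\tau_n\delta_n+C'\tau_n\delta_n<0. \tag{2.12}$$

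*Step 4: the sets.* Let $Q$ be the ball $\{\|x\|\le B\}$, or a cube containing it if $\dim H<\infty$. Put

$$\Omega_n=\{x\in Q:\ \langle T(0),x\rangle\ge0,\ \ \langle g_i,x\rangle\ge0\text{ for }1\le i\le n\}.$$

Then (A1) holds with $x^*=0$, and (2.12) gives (b). Since $x_m\perp T(0)$, (2.11) shows that $x_m\in\Omega_n$ for $m\ge n$. Hence all weak accumulation points lie in $\Omega$, and (c) follows from $\langle g_n,x_n\rangle=0$.

Along the last indices of the blocks, $b_m\to a$. So $x_0\in\Omega$ by (2.11).

By (2.10), the ball with centre $-d$ and radius $\rho/(2B+2)$ satisfies all the constraints $\langle g_n,x\rangle\ge0$. Since $d\perp T(0)$, a half of this ball also satisfies $\langle T(0),x\rangle\ge0$. A small positive multiple of that half-ball lies in $\Omega$, which proves (a).

*Step 5: divergence.* Suppose that $x_n\rightharpoonup\hat x$. At the last indices of the blocks, $x_n=r_n(a+\delta_nd)$. This subsequence lies in a finite-dimensional space, so it converges in norm, and $\hat x\in\mathbb Ra$. As $\{E(x_n)\}$ is nonincreasing, the whole sequence $E(x_n)$ tends to $E(\hat x)$. By (1.3) and the weak sequential continuity of $\nabla h$,

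$$D_h(\hat x,x_n)=E(x_n)-E(\hat x)-\langle\nabla h(x_n)-\nabla h(\hat x),\hat x\rangle\to0.$$

Thus $x_n\to\hat x$ in norm. However, at an index $n\in I_j$ with $\theta_n=\frac1{2K}$,

$$\operatorname{dist}(x_n,\mathbb Ra)\ge\frac\rho K\operatorname{dist}(w_{k_j},\mathbb Ra)-\delta_n\|d\|.$$

By Lemma 2.1(a), the right side has a positive lower limit as $j\to\infty$. This contradiction proves (d). $\square$

We can now prove the main result.

**Theorem 2.1.** A continuous monotone operator $T:H\to H$ has the convergence property if and only if it has no obstruction.

If it has an obstruction, then for every bounded positive sequence $\{\lambda_n\}$ there are sets $\Omega,\Omega_n$ and a starting point as in Lemma 2.3(a),(b) for which the exact orbit of Algorithm 2.1 is AF and does not converge weakly.

**Proof.** The second assertion is Lemma 2.3 with $h=\frac12\|\cdot\|^2$. It remains to prove convergence when there is no obstruction.

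Let $\{x_n\}$ be an AF almost-orbit under (A1) and (A2), and let $W$ be its set of weak accumulation points. Put $D(x,y)=\frac12\|x-y\|^2$ and

$$Z=\{z\in\Omega:\langle Tz,x-z\rangle\ge0\text{ for all }x\in\textstyle\bigcup_n\Omega_n\}.$$

By (A1), $x^*\in Z$. Parts (i) and (ii) below are the usual quasi-Fejér arguments; compare [7].

(i) *For $z\in Z$ the sequence $D(z,x_n)$ converges, and $x_n-x_{n-1}\to0$.* Monotonicity gives $\langle Tx_n,x_n-z\rangle\ge0$. Take $x=z$ in (AP$_n$), and use (1.3) and $\|x_n-z\|\le1+D(z,x_n)$. This gives

$$(1-\|e_n\|)D(z,x_n)+D(x_n,x_{n-1})\le D(z,x_{n-1})+\|e_n\|+\varepsilon_n/\lambda_n.$$

By (A2) and the standard lemma on such recursions [7, Lemma 2.1], $D(z,x_n)$ converges. The same inequality then gives $D(x_n,x_{n-1})\to0$. In particular, $\{x_n\}$ is bounded.

(ii) *$W\subset S^*$, and $W\cap Z$ has at most one point.* By (i) and (AP$_n$),

$$\limsup_n\langle Tx_n,x_n-x\rangle\le0\qquad\forall x\in\Omega. \tag{2.13}$$

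Monotonicity, asymptotic feasibility and Proposition 1.1(a) give $W\subset S^*$. If $y_1,y_2\in W\cap Z$, then $\langle x_n,y_1-y_2\rangle$ converges by (i). Computing its limit along the two subsequences gives $y_1=y_2$.

(iii) *If $W$ has more than one point, there is an obstruction.* By (ii), there is $y\in W\setminus Z$. If $Ty=\kappa Tx^*$ with $\kappa>0$, flatness of $S^*$ would give

$$\langle Ty,x-y\rangle=\kappa\langle Tx^*,x-x^*\rangle\ge0\qquad\forall x\in\textstyle\bigcup_n\Omega_n,$$

that is, $y\in Z$. Hence $[x^*,y]$ is a twisted flat segment. If $S^*$ contains a point off the line through $x^*$ and $y$, we obtain (O1).

Otherwise $W\subset x^*+\mathbb Rv$ for a unit vector $v$. The bounded sequence $\langle x_n-x^*,v\rangle$ has increments tending to zero, so its accumulation points form an interval $J$. Then $W=x^*+Jv$, and $J$ is nondegenerate. The function $t\mapsto D(x^*,x^*+tv)$ takes each value at most twice, so some $y'\in W$ satisfies

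$$D(x^*,y')\ne\lim_nD(x^*,x_n).$$

A subsequence converging weakly to $y'$ therefore cannot converge in norm. By (2.13), condition $(S)_+$ fails at $y'$. The segment $\operatorname{conv}\{x^*,y,y'\}\subset S^*$ is then an obstruction of type (O2).

Consequently, in the absence of obstructions the bounded sequence $\{x_n\}$ has exactly one weak accumulation point, and this point lies in $S^*$. $\square$

**Remark 2.1.** The proof of [7, Theorem 2.1] establishes the existence of $\lim_n\|x_n-x^*\|$ for $x^*$ as in (A1), and then uses it for other solutions. Paramonotonicity justifies this step: it makes $T$ constant on $S^*$, so that $Z=S^*$. Example 2.1 shows that the step fails for merely monotone operators. In particular, pseudomonotonicity in the sense of Karamardian cannot replace paramonotonicity in that theorem.

**Corollary 2.1.** If $\dim H\le2$, every continuous monotone operator on $H$ has the convergence property.

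**Proof.** Condition $(S)_+$ always holds in finite dimensions. A flat triangle in the plane has nonempty interior, so $T$ vanishes on it and it is not twisted. $\square$

The next corollary gives two senses in which the hypothesis of [7] is optimal.

**Corollary 2.2.** For a continuous monotone operator $T:H\to H$, the following are equivalent:

(a) $T$ is paramonotone;

(b) for every $f\in H$, the operator $(x,t)\mapsto(Tx-f,0)$ on $H\times\mathbb R$ has the convergence property.

If $\dim H=\infty$ and $T$ maps bounded sets to relatively compact sets, they are also equivalent to:

(c) $T-f$ has the convergence property for every $f\in H$.

**Proof.** Under (a), the operators in (b) and (c) are paramonotone. They are therefore constant on their flat sets and have no obstruction.

If (a) fails, choose $p,q$ with $\langle Tp-Tq,p-q\rangle=0$ and $Tp\ne Tq$, and put $f=Tp$. Both $p$ and $q$ solve $\mathrm{VI}(T-f,[p,q])$, so $[p,q]$ is flat for $T-f$. It is twisted because $Tp-f=0\ne Tq-f$. The triangle with vertices $(p,0),(q,0),(p,1)$ is then an obstruction for the operator in (b).

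In the compact case, $\langle T(p+v_k)-f,v_k\rangle\to0$ for any orthonormal sequence $\{v_k\}$. So $[p,q]$ is an obstruction of type (O2) for $T-f$. $\square$

**Corollary 2.3.** Let $A$ be a bounded monotone linear operator and $N=\ker(A+A^*)$. Then $A$ fails to have the convergence property if and only if $A$ is not paramonotone and at least one of the following holds:

(a) $\dim N\ge3$;

(b) $\dim N=2$ and $A(N)\perp N$;

(c) the range of $A+A^*$ is not closed.

**Proof.** We have $\langle Av,v\rangle=0$ exactly when $v\in N$, so $A$ is paramonotone exactly when $A(N)=\{0\}$. In that case there is no obstruction. Suppose instead that $v\in N$ and $Av\ne0$. Then $[0,v]$ is a twisted flat segment.

Under (a) or (b), there is $w\in N$, independent of $v$, with $\langle Av,w\rangle=0$. Then also $\langle Aw,v\rangle=0$, and $\operatorname{conv}\{0,v,w\}$ is of type (O1). Conversely, the direction plane $V$ of a flat triangle satisfies $A(V)\perp V$. Hence $V\subset N$, which forces (a) or (b).

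Condition $(S)_+$ fails at one point, or equivalently at every point, exactly when $\langle Av_k,v_k\rangle\to0$ for some weakly null sequence of unit vectors. By Weyl's criterion, this means that $0$ is in the essential spectrum of $A+A^*$. Equivalently, $\dim N=\infty$ or (c) holds. Now apply Theorem 2.1. $\square$

In particular, every nonzero bounded skew linear operator fails to have the convergence property when $\dim H\ge3$.

For a further illustration, let $R$ be the rotation of $\mathbb R^2$ by $\pi/2$. On $\mathbb R^2\times\ell^2$, the operator $R\oplus I$ has the convergence property although it is not pseudomonotone$_*$. The operator $R\oplus\operatorname{diag}(1/k)$ does not have the property, although it has no flat triangle. So (O2) cannot be omitted from the criterion.

## 3. Extension to the Bregman approximate proximal algorithm

Let $h$ be a kernel as in Section 1. In particular, its zone is all of $H$. The additional hypotheses in [7] are:

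**(A3)** $\nabla h$ is uniformly continuous on bounded sets;

**(A4)** $\nabla h$ is weakly sequentially continuous.

**Algorithm 3.1** ([7]). Start from $x_0\in\Omega$. For $n\ge1$, choose $x_n\in\Omega_n$ such that

$$\langle\lambda_n(\nabla h(x_{n-1})-\nabla h(x_n)+e_n)-Tx_n,\ x_n-x\rangle\ge-\varepsilon_n\quad\forall x\in\Omega_n. \tag{BAP$_n$}$$

Almost-orbits, exact orbits and asymptotic feasibility are defined as before.

**Theorem 3.1.** Let $T:H\to H$ be continuous and monotone, and let the kernel $h$ satisfy (A3) and (A4).

(a) If $T$ has no obstruction, then under (A1) and (A2) every AF almost-orbit of Algorithm 3.1 converges weakly to a point of $S^*$.

(b) Suppose that $T$ has an obstruction and that $\nabla h$ is Lipschitz on bounded sets. Then for every bounded positive sequence $\{\lambda_n\}$ there are sets $\Omega,\Omega_n$ and a starting point as in Lemma 2.3(a),(b) for which the exact orbit is AF and does not converge weakly.

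**Proof.** Part (b) is Lemma 2.3. For (a), we follow the three parts of the proof of Theorem 2.1 with $D=D_h$.

Part (i) uses only (1.3) and $D_h(x,y)\ge\frac12\|x-y\|^2$, so it is unchanged.

In part (ii), (A3) gives $\nabla h(x_n)-\nabla h(x_{n-1})\to0$. Thus (2.13) holds and $W\subset S^*$. If $y_1,y_2\in W\cap Z$, then $D_h(y_1,x_n)-D_h(y_2,x_n)$ converges, and hence so does $\langle\nabla h(x_n),y_1-y_2\rangle$. By (A4),

$$\langle\nabla h(y_1)-\nabla h(y_2),y_1-y_2\rangle=0,$$

and strong convexity gives $y_1=y_2$.

Part (iii) uses two properties of $D$. The first is that $D(x^*,\cdot)$ is norm continuous, which holds by (A3). The second is that $t\mapsto D(x^*,x^*+tv)$ takes each value at most twice. To verify it, let $x=x^*+tv$ and $x'=x^*+t'v$ with $0\le t<t'$ or $t'<t\le0$. By (1.3) and the monotonicity of $\nabla h$,

$$D_h(x^*,x')-D_h(x^*,x)=D_h(x,x')+\langle\nabla h(x')-\nabla h(x),x-x^*\rangle>0.$$

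So the function is strictly monotone on each half-line, and the proof is complete. $\square$

Thus all kernels satisfying (A4) with gradients Lipschitz on bounded sets give the same class of operators. Like the theorems of [7], our criterion concerns all admissible feasible sets and outer approximations. It does not exclude convergence for a particular feasible set or under a particular rule for selecting the cuts.
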